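# The Cost of Linearizing Large-Margin Threshold Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold decision list classifies data by applying linear tests in sequence. If the tests have large margins, few examples suffice for generalization. We ask whether such a list can be replaced by a *single* linear classifier in a fixed feature space, as kernel methods require. Consider lists with margin $\gamma$ whose terms, polynomially many in $1/\gamma$, form $a$ runs of equal labels. We show that the optimal dimension and the optimal inverse margin of the feature space are both exponential in
$$\Delta=\min\{a/\sqrt\gamma,\ 1/\gamma^2\},$$
up to an arbitrarily small power of $\gamma$ in the exponent. The lower bound holds for every feature map. Its main ingredient also shows that Boolean decision lists of constant width on $n$ variables can have margin and discrepancy as small as $2^{-n^{1-\delta}}$, for any $\delta>0$. This is nearly extremal. The best earlier exponent known to us, even for general circuits of depth three, is $n^{1/2-\delta}$.

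**Keywords:** Threshold decision lists, large margins, kernel methods, dimension complexity, polynomial threshold functions, discrepancy

## 1. Introduction

There are two standard ways to use linear classifiers on data that no hyperplane separates. One can apply several hyperplanes in turn, as a threshold decision list does. Or one can map the data into a feature space and apply one hyperplane there, as a support vector machine does. Large margins justify both methods. In particular, Anthony (2004) proved that a list of $k$ tests with margin $\gamma$ generalizes from about $k/\gamma^2$ examples, in any dimension. He left open the design of learning algorithms that exploit these margins.

Since a single hyperplane can be learned efficiently, the natural approach is to reduce the first method to the second. This paper determines the cost of that reduction.

### 1.1 Outline of the Paper

Section 2 defines what it means for a feature map to linearize a class of lists. Section 3 shows that polynomial features of degree $O(\Delta\log 2k)$ suffice.

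Most of the paper is devoted to proving that no feature map does substantially better. Section 4 constructs Boolean formulas along which any low-degree polynomial of alternating sign must grow geometrically. Section 5 deduces nearly optimal bounds for Boolean decision lists. Section 6 proves the main result, Theorem 10, which gives the matching lower bound for every number of label changes. Section 7 lists some open questions.

### 1.2 Threshold Decision Lists and Their Blocks

A *decision list* $f$ is a sequence of *terms* $(t_1,c_1),\dots,(t_k,c_k)$, each consisting of a Boolean-valued *test* $t_i$ and a *label* $c_i\in\{0,1\}$. Its value at $x$ is the label of the first test that $x$ passes, or $0$ if there is none. We write $f^\pm=2f-1$. A *block* is a maximal run of consecutive terms with the same label.

In a *$b$-decision list* on $\{0,1\}^n$, each test is a conjunction of at most $b$ literals. For fixed $b$, these lists can be learned in polynomial time (Rivest, 1987).

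In a *threshold decision list* on $\mathbb R^n$, test $i$ is $\langle w_i,x\rangle\ge\theta_i$, where $\|w_i\|=1$. Let $L(n,k,a)$ be the class of such lists with at most $k$ terms and at most $a$ blocks. For $0<\gamma\le1$, put
$$S_\gamma(f)=\{x:\ \|x\|\le1,\ \ |\langle w_i,x\rangle-\theta_i|\ge\gamma\text{ for all }i\}.$$
This is Anthony's margin condition, which requires a point to be far from every hyperplane. Our lower bounds therefore also hold under less demanding definitions of margin.

### 1.3 Related Work

Marchand and Golea (1993) gave heuristics for learning threshold decision lists. Bennett et al. (2000) studied margins for the larger class of perceptron decision trees. Algorithms with margin guarantees have mostly concerned intersections of halfspaces, which correspond to $a=1$ (Klivans and Servedio, 2008; Goel and Klivans, 2019; Chandrasekaran et al., 2024; Patel and Vempala, 2026). Tiegel (2024) gives hardness results for that case. Our upper bounds are short adaptations of the Chebyshev construction of Klivans and Servedio and the Gaussian smoothing of Chandrasekaran et al.

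The limits of arbitrary feature maps were studied by Ben-David et al. (2002) and Forster (2002). Daniely et al. (2014) used rotational symmetry to reduce questions about kernels to questions about polynomials. We use that idea in Section 6.1.

Beigel (1994) showed that low-degree polynomials representing certain decision lists need large weights, by making the value of the polynomial grow from block to block. Our argument has the same outline. It also uses the idea of Bun and Thaler (2017) of repeatedly increasing degree while compressing sparse inputs. Sherstov (2022) carried out such an iteration with formulas of constant width, and proved that they can have approximate degree $n^{1-\delta}$. That theorem concerns approximation, and does not give exponentially large weights. Two features of our construction allow the growth to be repeated almost $n$ times on the same variables. The encodings are *signed* measures that decode without error, and their negative parts are dominated by other encodings of the same kind.

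## 2. Linearization

A *feature map* $\Phi$ takes values in the unit ball of a real Hilbert space. Its *dimension* is the dimension of that space.

**Definition 1** *A feature map $\Phi$ on the unit ball of $\mathbb R^n$* linearizes *$L(n,k,a)$ at margin $\gamma$ if, for each $f\in L(n,k,a)$, there is a unit vector $\xi_f$ with*
$$f^\pm(x)\langle \xi_f,\Phi(x)\rangle>0\qquad\text{for all }x\in S_\gamma(f).$$
*It has* feature margin *at least $\rho$ if the vectors can be chosen so that all these quantities are at least $\rho$.*

For Boolean lists we use the same definition, with the whole cube in place of $S_\gamma(f)$. No continuity or computability of $\Phi$ is assumed. With feature margin $\rho$, the perceptron algorithm makes at most $\rho^{-2}$ mistakes. With small dimension, one can use linear programming whatever the feature margin.

We use two standard facts. First, Chebyshev's extremal inequality implies that a univariate polynomial $q$ of degree at most $d$ satisfies
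$$|q(0)|\le\left(\frac{1+\sqrt\beta}{1-\sqrt\beta}\right)^{d}\max_{\beta\le y\le1}|q(y)|\qquad(0<\beta<1).\tag{1}$$
Secondly, let $G$ be a standard Gaussian vector and let $h_I$, for multi-indices $I$, be the orthonormal Hermite polynomials. Then, for $0\le\lambda\le1$,
$$e^{\langle y,x\rangle-\|x\|^2/2}=\sum_I\frac{x^I h_I(y)}{\sqrt{I!}},\qquad \mathbb E\,h_I\big(\lambda y+\sqrt{1-\lambda^2}\,G\big)=\lambda^{|I|}h_I(y).\tag{2}$$

## 3. Linearization by Polynomials

Let $\Phi_d(x)=(d+1)^{-1/2}(1,x,x^{\otimes2},\dots,x^{\otimes d})$. This map has dimension at most $(n+1)^d$. Throughout, $\Delta=\min\{a/\sqrt\gamma,1/\gamma^2\}$.

**Theorem 2** *For some $d=O(\Delta\log 2k)$, the map $\Phi_d$ linearizes $L(n,k,a)$ at margin $\gamma$, with feature margin $2^{-O(d)}$. The implied constants are absolute.*

**Proof:** Let $\|p\|$ be the least value of $\sum_j\|A_j\|$ over representations $p(x)=\sum_j\langle A_j,x^{\otimes j}\rangle$. This norm is submultiplicative. It suffices to find, for each $f$, a polynomial $p$ of degree at most $d$ with $\|p\|\le2^{O(d)}$ and $f^\pm p\ge1/4$ on $S_\gamma(f)$. We give one construction for each term in $\Delta$.

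For the first, delete the final block if its label is $0$, and let $a$ now denote the number of remaining blocks. Let $T_t$ be the Chebyshev polynomial of degree $t=\lceil\gamma^{-1/2}\log_2(8k)\rceil$. For a test with $|\theta_i|\le1$, put
$$q_i(x)=\frac1{2k}\,T_t\Big(1+\frac{\langle w_i,x\rangle-\theta_i+\gamma}{2}\Big)^2 .$$
On $S_\gamma(f)$, this lies in $[0,1/(2k)]$ if the test fails. It is at least $4$ if the test passes, because $T_t(1+\gamma)\ge(1+\sqrt\gamma)^t/2\ge4k$. A test with $|\theta_i|>1$ is constant on the ball, and we take $q_i=0$ or $q_i=4$ accordingly.

Let $Q_j$ be the sum of the $q_i$ over the first $j$ blocks. Define $p_0=1$ and $p_j=1-Q_jp_{j-1}$. Until some test passes, $p_j\in[1/2,1]$. At the first block in which a test passes, $p_j\le-1$. From then on the signs alternate and $|p_j|\ge1$. Hence $p=-p_a$ satisfies $f^\pm p\ge1/2$. Its degree is at most $2at$ and its norm is $2^{O(at)}$.

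For the second, let $\lambda^2=2\gamma^{-2}\ln(4k)$ and $H(x)=\mathbb E f^\pm(x+G/\lambda)$. For $x\in S_\gamma(f)$, the noise changes some test with probability at most $ke^{-\lambda^2\gamma^2/2}=1/4$. So $f^\pm H\ge1/2$ there. Also,
$$H(x)=\mathbb E\big[f^\pm(G/\lambda)\,e^{\lambda\langle G,x\rangle-\lambda^2\|x\|^2/2}\big].$$
By (2) and Parseval's identity, the part of $H$ of degree $j$ has norm at most $\lambda^j/\sqrt{j!}$. These numbers sum to at most $\sqrt2e^{\lambda^2}$, and are at most $2^{-j}$ for $j\ge4e\lambda^2$. Truncating $H$ at degree $\lceil4e\lambda^2\rceil$ gives $p$. ■

The second construction applies to any Boolean function of the $k$ tests. It is natural to expect that the simple structure of a list would allow a better bound. We shall see that, once there are $\gamma^{-3/2}$ blocks, it essentially does not.

## 4. Forcing Polynomials to Grow

### 4.1 Statement of the Growth Theorem

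The following result is the basis of all our lower bounds. Inequalities between binary vectors are componentwise.

**Theorem 3** *For each $\delta>0$ there is an integer $b$ such that, for all sufficiently large integers $D$, there exist:*

- *a map $\varphi:\{0,1\}^N\to\{0,1\}^D$, with $N\le D^{1+\delta}$, each coordinate of which is a disjunction of conjunctions of between $1$ and $b$ unnegated variables;*
- *for $0\le i\le D$ and $z\in\{0,1\}^D$, a set $\mathcal M_i(z)$ of nonnegative measures on $\varphi^{-1}(z)$, each of mass at most $2$.*

*They have the following properties.*

1. *$\mathcal M_0(0)$ contains a measure $\mu_0$ of mass at least $1/2$.*
2. *Let $i<D$, $z\le z'$ and $\mu\in\mathcal M_i(z)$. Let $p$ be a polynomial of degree at most $D$, with $|p|\le1$ on $\{0,1\}^N$, such that*
$$p\ge-2^{-D}\text{ on }\varphi^{-1}(z),\qquad p\le2^{-D}\text{ on }\varphi^{-1}(z'),\qquad \int|p|\,d\mu\ge2^{-D/2}.$$
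*Then $\int|p|\,d\mu'\ge4\int|p|\,d\mu$ for some $\mu'\in\mathcal M_{i+1}(z)\cup\mathcal M_{i+1}(z')$.*

We encode $z$ in $R$ rounds. Each round lists the positions of the ones in the current string, shuffles them among some blanks, and encodes each entry separately. A round multiplies the degree needed to detect $z$ by a factor $\ell$, while increasing the typical number of ones by a much smaller factor.

Fix an integer $R>\max\{3,15/\delta\}$ and put $r=2R(R+15)$. Let $g$ be the least integer with $g^{R^2}>D$, and let $\ell=g^R$. Thus $D<\ell^R$. In this section $g$ is sufficiently large, and implied constants depend only on $R$.

### 4.2 Encoding One Symbol

For a signed measure $\nu$ on a cube, let $\nu^-$ be its negative part, $|\nu|=\nu+2\nu^-$ its absolute value, and $\|\nu\|$ the mass of $|\nu|$. Its *weight* is the integral of the number of ones with respect to $|\nu|$. Write $\nu\equiv\nu'$ if the two measures give the same integral to every polynomial of degree at most $\ell$. Products and linear combinations preserve this relation.

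A *row* consists of $\ell^3$ bits, a *band* of $g$ rows, a *cell* of $r$ bands, and a *slot* of $r+1$ cells. So a slot has at most $\ell^4$ bits. A *word* is an element $\sigma\in\{1,\dots,g\}^r$. A cell *spells* $\sigma$ if, for every $i$, row $\sigma_i$ of band $i$ is nonzero. A slot spells $\sigma$ if one of its cells does. A *symbol* is either a word or the blank, $*$.

**Lemma 4** *There are signed measures $E_\sigma$ on the contents of a slot, one for each symbol and each of total mass $1$, such that:*

1. *$E_\sigma\equiv E_*$ for all $\sigma$;*
2. *for a word $\sigma$, every content in the support of $E_\sigma$ spells $\sigma$ and no other word, while contents in the support of $E_*$ spell no word;*
3. *$\|E_\sigma^-\|\le\kappa$, where $\kappa=O((g/\ell)^r)$;*
4. *$E_\sigma$ has weight $O(g)$.*

**Proof:** *Rows.* We start from a version of the dual polynomial of Špalek (2008). Let
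$$Y=\{0,2\ell\}\cup\{\ell i^2:1\le i\le\ell\},$$
and let $c(y)$, for $y\in Y$, be the Lagrange coefficients for evaluation at $1$. Thus $\sum_yc(y)q(y)=q(1)$ whenever $\deg q\le\ell$. For $y\ne0$,
$$y|c(y)|\le\prod_{y'\in Y\setminus\{0,y\}}\frac{y'}{|y-y'|}.$$
For $y=\ell i^2$, the product equals
$$\frac{2}{|i^2-2|}\cdot\frac{2(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\le\frac4{|i^2-2|}.$$
For $y=2\ell$, it is at most $2\prod_{j\ge3}j^2/(j^2-4)=12$. Summing gives $\sum_yy|c(y)|\le21$.

Let $U_y$ be the uniform distribution on rows with $y$ ones, and put
$$\omega_1=\sum_{y\ne0}c(y)U_y,\qquad\omega=c(0)U_0+\omega_1,\qquad\omega'=(U_1-\omega_1)/c(0).$$
Then $\omega_1$ has weight at most $21$, and $|c(0)-1|\le\|\omega_1\|\le21/\ell$. The mean under $U_y$ of a polynomial of degree at most $\ell$ is a polynomial in $y$ of degree at most $\ell$. Therefore $\omega\equiv U_1$ and $\omega'\equiv U_0$. Note that $\omega'$ is supported on nonzero rows, and has norm and weight $O(1)$.

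*Cells.* For a row measure $\nu$ and a word $\sigma$, let $\nu^\sigma$ be the product measure that uses $\nu$ in row $\sigma_i$ of each band $i$ and sets all other rows to zero. Call a cell *silent* if one of its bands is zero, that is, if it spells nothing.

Define a nonnegative measure on a band as follows. The zero band has mass $c(0)$. A band whose only nonzero row is $x$ has mass $|\omega_1(x)|$. All other bands have mass $0$. Let $Z$ be the $r$-fold product of this measure, restricted to silent cells. Then $\|Z\|=1+O(g/\ell)$, the weight of $Z$ is $O(g)$, and $Z\ge|\omega^\sigma|$ on silent cells. Put
$$C_*=Z/\|Z\|,\qquad C_\sigma=(Z-\omega^\sigma+U_1^\sigma)/\|Z\|.$$
These have total mass $1$ and weight $O(g)$, and $C_\sigma\equiv C_*$.

The restriction $K_\sigma$ of $C_\sigma$ to silent cells is nonnegative. The remainder is $(U_1^\sigma-\omega_1^\sigma)/\|Z\|$. It is supported on cells that spell only $\sigma$, and has total mass $1+O(g/\ell)$. Hence $\|C_\sigma^-\|=O(\ell^{-r})$ and $\|K_\sigma\|=O(g/\ell)$.

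*Slots.* Let $O_0$ be the unit mass at the zero cell. Define $E_*=C_*^{\otimes r}\otimes O_0$ and
$$E_\sigma=\big(C_\sigma^{\otimes r}-K_\sigma^{\otimes r}\big)\otimes O_0+K_\sigma^{\otimes r}\otimes(\omega')^\sigma .$$
Since $(\omega')^\sigma\equiv O_0$, we have $E_\sigma\equiv C_\sigma^{\otimes r}\otimes O_0\equiv E_*$. The first summand is the restriction of $C_\sigma^{\otimes r}\otimes O_0$ to slots that spell $\sigma$, so its negative part has mass $O(\ell^{-r})$. The second spells $\sigma$ in its last cell and has norm $O((g/\ell)^r)$. Both have weight $O(g)$. ■

### 4.3 Iterating the Encoding

Level $0$ consists of $D$ bits. For $1\le j\le R$, level $j$ consists of $s_j=\ell^{R+9}g^{2j}$ slots. Level $R$ is the longest, and its number of bits satisfies
$$N\le\ell^{R+15}=O(D^{1+15/R}).$$
So $N\le D^{1+\delta}$ for large $D$. Since $N\le g^r$, we may name the bit positions of each level by distinct words. On level $j$ we use only the blank and the names of positions of level $j-1$.

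A string $x^j$ on level $j$ *decodes* to the string $x^{j-1}$ that has a one in position $\sigma$ exactly when some slot of $x^j$ spells $\sigma$. Each decoded bit is a disjunction of conjunctions of $r$ unnegated variables. For $x=x^R$, let $\varphi(x)=x^0$. Then $\varphi$ has the required form, with $b=r^R$.

Call a slot content $y$ *legal* if it lies in the support of $E_\sigma$ for a symbol $\sigma$ used on its level. By Lemma 4 this symbol is unique, and we write $E(y)=E_\sigma(y)$.

A *freezing* $\mathcal F$ prescribes legal contents for at most $D$ slots on each level, with no word occurring twice on one level. The other slots are *free*. Their number on level $j$ is $m_j\ge s_j/2\ge D$. We call $\mathcal F$ *admissible for $z$* if:

- each word frozen on level $1$ is a position at which $z$ has a one;
- each word frozen on a level $j\ge2$ is a position, inside a frozen slot of level $j-1$, at which the prescribed content has a one.

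A freezing that is admissible for $z$ is admissible for every $z'\ge z$.

For such a pair we define signed measures $\nu^0,\dots,\nu^R$, starting with the unit mass $\nu^0$ at $z$. Given $x^{j-1}$, let $A_j$ be the set of positions of its ones, omitting the words frozen on level $j$. If $|A_j|>m_j$, we say that $x^{j-1}$ *overflows*, and we discard its mass. Otherwise we assign the words of $A_j$ to free slots by a uniformly random injection, and assign blanks to the other free slots. The free slots are filled according to the product of the corresponding measures $E_\sigma$, and the frozen slots receive their prescribed contents. This defines $\nu^j$. Put $\nu_{\mathcal F,z}=\nu^R$.

By Lemma 4 and admissibility, every string produced in this way decodes to the string from which it came. This gives an explicit formula. Suppose that $x^0=z$, that $x^1,\dots,x^R$ agree with $\mathcal F$, that all their slots are legal, and that no word occurs in two slots of one level. Then
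$$\nu_{\mathcal F,z}(x)=\prod_{j=1}^R\left(\frac{(m_j-|A_j|)!}{m_j!}\prod_{u\text{ free on level }j}E(x^j_u)\right),\tag{3}$$
where $x^j_u$ is the content of slot $u$. For all other $x$ the value is zero. Since $N\kappa\to0$, we also have $\|\nu^j\|\le(1+2\kappa)^{RN}\le2$.

The first property of these measures is that low-degree polynomials can hardly detect $z$.

**Lemma 5** *Let $p$ have degree at most $D$, with $|p|\le1$ on $\{0,1\}^N$. For each freezing $\mathcal F$ there is a number $p_0$ such that*
$$\Big|\int p\,d\nu_{\mathcal F,z}-p_0\Big|\le2^{-D-1}$$
*for every $z$ for which $\mathcal F$ is admissible. If $p=1$, then $p_0=1$.*

**Proof:** We construct multilinear polynomials $p_R=p,p_{R-1},\dots,p_0$ on the successive levels, independently of $z$. Suppose $p_j$ is given. For a set $A$ of at most $m_j$ words that are not frozen on level $j$, let $J(A)$ be the integral of $p_j$ after one round of encoding with $A_j=A$.

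Consider a monomial of $p_j$ and a fixed assignment of symbols to the free slots. The integral factors over the slots. A slot containing at most $\ell$ variables of the monomial contributes a factor that does not depend on its symbol. So the integral depends on the symbols in at most $\deg(p_j)/\ell$ slots.

The indicator that a slot is blank is $1$ minus the sum of the indicators of its possible words. The integral is therefore a linear combination of indicators of events of the following form: $t\le\deg(p_j)/\ell$ specified slots receive specified distinct words $\sigma_1,\dots,\sigma_t$. Under the random injection, such an event has probability
$$\frac{(m_j-t)!}{m_j!}\prod_{i=1}^t\mathbf 1[\sigma_i\in A].$$
Hence $J$ agrees with a multilinear polynomial $p_{j-1}$ of degree at most $\deg(p_j)/\ell$. Since $D<\ell^R$, the polynomial $p_0$ is a constant.

By Möbius inversion, each coefficient of $p_{j-1}$ is a signed sum of at most $2^D$ values $J(A)$ with $|A|\le D$. Also $|J(A)|\le2\max|p_j|$, and there are at most $(N+1)^D$ coefficients. It follows that $\max|p_j|\le(4N+4)^{RD}$ for every $j$, the maximum being over the whole cube.

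We next bound the overflow. The string $z$ cannot overflow. If $x^j$ overflows, where $1\le j<R$, it has more than $g^2s_j/2$ ones. At most $D\ell^4\le s_j$ of these are in frozen slots. Fix the symbols, and fill the free slots independently from the distributions $|E_\sigma|/\|E_\sigma\|$. Each slot has at most $\ell^4$ ones, and $O(g)$ in expectation. Overflow requires the total to exceed its mean by at least $s_j$. By Hoeffding's inequality this has probability at most $\exp(-2s_j/\ell^8)\le e^{-2\ell D}$. Restoring the normalizing factors, the overflowing strings have $|\nu^j|$-mass at most $2e^{-2\ell D}$.

Finally, $\int p_j\,d\nu^j$ is the integral of $p_{j-1}$ against $\nu^{j-1}$ over the strings that do not overflow. The total error is thus at most $2R(4N+4)^{RD}e^{-2\ell D}$. This is below $2^{-D-1}$, because $\log N=O(\log\ell)$. ■

The second property is that negative mass can be accounted for by freezing a few more slots.

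**Lemma 6** *Let $\mathcal F$ be admissible for $z$, with fewer than $D$ frozen slots on each level. Then*
$$\nu_{\mathcal F,z}^-\le\sum_{\mathcal F'}\lambda_{\mathcal F'}\,|\nu_{\mathcal F',z}|$$
*for some nonnegative numbers $\lambda_{\mathcal F'}$ with sum at most $1/24$. Each $\mathcal F'$ is admissible for $z$ and freezes at most one more slot on each level.*

**Proof:** Suppose $\nu_{\mathcal F,z}(x)<0$. By (3), some free slot $u$ on some level $j$ has $E(x^j_u)<0$. Form a chain of slots, starting at $u$, as follows. If the current slot is on a level $i\ge2$ and holds a word, that word is a position in some slot of level $i-1$. If that slot is free, add it to the chain and continue from it. In all other cases, stop.

Obtain $\mathcal F'$ by freezing the slots of the chain with their contents under $x$. The stopping rule ensures that $\mathcal F'$ is admissible for $z$. Let $\lambda_{\mathcal F'}$ be the product of $|E(y)|$ over the newly frozen contents $y$.

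Freezing a blank changes $(m_i,|A_i|)$ to $(m_i-1,|A_i|)$. Freezing a word changes it to $(m_i-1,|A_i|-1)$. Neither change decreases the ratio of factorials in (3). Therefore
$$|\nu_{\mathcal F,z}(x)|\le\lambda_{\mathcal F'}|\nu_{\mathcal F',z}(x)|.$$

A chain is determined by its first slot, its length and its contents. The sum of $|E(y)|$ over the possible first contents is at most $N\kappa$. For each later content it is at most $2N+2$. Thus
$$\sum_{\mathcal F'}\lambda_{\mathcal F'}\le R^2N\cdot N\kappa\,(2N+2)^{R-1}=O(N^{R+1}\kappa)=O\big(g^{-R(R+15)(R-3)}\big),$$
which tends to zero. ■

### 4.4 Proof of the Growth Theorem

Let $\mathcal M_i(z)$ consist of the measures $|\nu_{\mathcal F,z}|$, where $\mathcal F$ is admissible for $z$ and freezes at most $i$ slots on each level. Property 1 follows from Lemma 5, with $p=1$ and the empty freezing.

For property 2, let $\mu=|\nu_{\mathcal F,z}|$. Let $M$ be the maximum of $\int|p|\,d\mu'$ over the finite set $\mathcal M_{i+1}(z)\cup\mathcal M_{i+1}(z')$. On $\varphi^{-1}(z)$ we have $p\ge|p|-2\cdot2^{-D}$. Using $\nu=|\nu|-2\nu^-$ and Lemma 6,
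$$\int p\,d\nu_{\mathcal F,z}\ge\int|p|\,d\mu-4\cdot2^{-D}-\frac{2M}{24}.$$
The freezing $\mathcal F$ is also admissible for $z'$. Treating the positive and negative parts separately,
$$\int p\,d\nu_{\mathcal F,z'}\le2\cdot2^{-D}+\frac M{24}.$$
By Lemma 5, the two left-hand sides differ by at most $2^{-D}$. Hence $\int|p|\,d\mu\le7\cdot2^{-D}+M/8$. For $D\ge8$, the first term on the right is at most half of $\int|p|\,d\mu$. So $M\ge4\int|p|\,d\mu$. ■

## 5. Bounds for Boolean Decision Lists

### 5.1 Weight, Margin and Discrepancy

For a Boolean function $F(x,y)$ and a distribution on its inputs, consider the maximum of $|\mathbb E[F^\pm(x,y)\mathbf 1_X(x)\mathbf 1_Y(y)]|$ over sets $X$ and $Y$. The *discrepancy* of $F$ is the minimum of this quantity over all distributions.

**Theorem 7** *For each $\delta>0$ there is an integer $b$ such that the following hold for all sufficiently large $n$.*

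1. *There is a $b$-decision list $f$ on $\{0,1\}^n$ such that every polynomial $p$ of degree at most $n^{1-\delta}$ with $f^\pm p\ge1$ on the cube has $\max|p|\ge2^{n^{1-\delta}}$.*
2. *Every feature map that linearizes the $b$-decision lists on $\{0,1\}^n$ has feature margin at most $2^{-n^{1-\delta}}$.*
3. *Some $b$-decision list on at most $n$ variables, divided equally between two parties, has discrepancy at most $2^{-n^{1-\delta}}$.*

**Proof:** Take $\varphi$, $N$ and $b$ from Theorem 3. Let $f(x)$ be the parity of the largest $h$ with $\varphi_h(x)=1$, and $0$ if there is none. Listing the conjunctions of $\varphi_D,\dots,\varphi_1$ in that order shows that $f$ is a $b$-decision list.

Put $d=\lfloor D/2\rfloor-1$. We claim that no polynomial $p$ of degree at most $d$ satisfies $2^{-d}\le f^\pm p\le1$ on the cube. Otherwise $\int|p|\,d\mu_0\ge2^{-D/2}$. Suppose that after $i<D$ steps we have a measure in $\mathcal M_i(z)$, where $z$ has ones exactly in positions $1,\dots,h$ for some $h\le i$. Let $z'$ have an additional one in position $h+1$. The labels on $\varphi^{-1}(z)$ and $\varphi^{-1}(z')$ are opposite, so property 2 applies to $p$ or to $-p$. After $D$ steps we obtain an integral of at least $4^D2^{-D/2}>2$, which is impossible. This proves the claim.

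We now use the pattern matrix argument of Sherstov (2011). Let $\chi_S$ denote the parity characters. By the claim and the minimax theorem, there is a distribution $P$ on $\{0,1\}^N$ for which $e_S=\mathbb E_P[f^\pm\chi_S]$ satisfies $|e_S|\le2^{-d}$ whenever $|S|\le d$.

For $u\in\{0,1\}^{N\times2}$, $j\in\{1,2\}^N$ and $y\in\{0,1\}^N$, let $u|_j=(u_{i,j_i})_{i\le N}$ and
$$F(u;j,y)=f(u|_j\oplus y).$$
Choose $u$ and $j$ uniformly, choose $x$ from $P$, and set $y=u|_j\oplus x$. Let $A(u)$ and $B_j(y)$ be any functions into the unit ball of a Hilbert space. Writing $S_j=\{(i,j_i):i\in S\}$, Fourier expansion gives
$$\mathbb E\big[F^\pm\langle A(u),B_j(y)\rangle\big]=\mathbb E_j\sum_Se_S\langle\hat A(S_j),\hat B_j(S)\rangle .$$
A given set of variables equals $S_j$ for at most one $S$, and then with probability $2^{-|S|}$. By the Cauchy–Schwarz inequality and Parseval's identity, the absolute value of this expression is at most
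$$\max_S|e_S|\,2^{-|S|/2}\le2^{-d/2}.$$

For fixed $(j,y)$, the function $F$ is a $b$-decision list in $u$. Taking $A$ to be a feature map and $B_j(y)$ the separating vectors bounds the feature margin by $2^{-d/2}$. Taking $A$ and $B$ to be indicators bounds the discrepancy in the same way. Each bit of $u|_j\oplus y$ is a disjunction of conjunctions of three literals, so $F$ is a $3b$-decision list in its $4N$ variables.

To finish, choose $D=\lfloor(n/4)^{1/(1+\delta)}\rfloor$. Then $4N\le n$ and $d/2\ge n^{1-\delta}$ for large $n$. Add unused variables where necessary, and rename $3b$ as $b$. ■

### 5.2 Comparison with Related Results

Mapping the points of the cube to orthonormal vectors gives feature margin $2^{-n/2}$ for *all* Boolean functions. So decision lists of constant width, although learnable in polynomial time, are almost as badly suited to large-margin classification as any class can be.

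Such a list is computed by a circuit of depth three and polynomial size. For decision lists, Buhrman et al. (2007) obtained discrepancy $2^{-\Omega(n^{1/3})}$, and Thaler (2016) improved the exponent to about $n^{2/5}$. Bun and Thaler (2018) reached $n^{1/2-\delta}$ with lists of logarithmic width. They asked whether there is a chasm at depth three, with margin complexity jumping from polynomial at depth two to essentially maximal. The exponent $n^{1-\delta}$ was subsequently obtained for circuits whose depth grows with $1/\delta$ (Bun and Thaler, 2019; Sherstov and Wu, 2019). Theorem 7 attains it at depth three.

## 6. Lower Bounds for Threshold Decision Lists

Scaling the cube into the unit ball turns a $b$-decision list on $N$ variables into a threshold decision list with margin of order $N^{-1/2}$. So Theorem 7 already shows that the term $1/\gamma^2$ is needed for the feature margin. It says nothing about dimension, since Boolean lists of constant width can be linearized in polynomial dimension. It also does not give the right dependence on $a$. For these we use the geometry of the ball.

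### 6.1 From Feature Maps to Power Series

We need the following result of Forster (2002).

**Theorem 8** *Let $y_1,\dots,y_m\in\mathbb R^M$, where $m\ge M$ and any $M$ of the vectors are linearly independent. Then there is an invertible matrix $A$ such that the vectors $y_i'=Ay_i/\|Ay_i\|$ satisfy $\frac1m\sum_i\langle\xi,y_i'\rangle^2=1/M$ for every unit vector $\xi$.*

**Lemma 9** *There is an absolute constant $c>0$ with the following property. Suppose that $\Phi$ linearizes $L(n,k,a)$ at margin $\gamma\le1/9$, and has either feature margin at least $\rho$ or dimension at most $1/\rho$. Put $\varepsilon=4ke^{-cn\gamma^2}$. Let $f\in L(n',k,a)$, for any $n'$, and suppose that $0\in S_{9\gamma}(f)$.*

*Then there is a function $H=\sum_{j\ge0}H_j$ on the open unit ball of $\mathbb R^{n'}$, where $H_j$ is a homogeneous polynomial of degree $j$ with $|H_j(u)|\le\|u\|^j$, such that*
$$|H(0)|\ge\rho-3\varepsilon,\qquad f^\pm(u)H(u)\ge-\varepsilon\quad\text{for }u\in S_{9\gamma}(f),\ \|u\|<1.$$

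**Proof:** Fix a finite $\gamma$-net of the unit ball of $\mathbb R^n$, and let $\pi$ map each point of $\mathbb R^n$ to a nearest net point, breaking ties in a fixed order. Let $W$ be an $n\times n'$ standard Gaussian matrix, and let $G\in\mathbb R^n$ be an independent standard Gaussian vector. Define
$$X_u=Wu+\sqrt{1-\|u\|^2}\,G,\qquad x_u=\pi\big(X_u/(2\sqrt n)\big).$$
Let $f_W\in L(n,k,a)$ have the same labels as $f$, with tests $\langle Ww_i/\sqrt n,x\rangle\ge\theta_i/2$.

The vectors $X_u$ and $Ww_i$ are standard Gaussian. The quantity $\langle Ww_i,X_u\rangle/n$ is an average of $n$ independent products of standard Gaussians, with mean $\langle w_i,u\rangle$. By Bernstein's inequality, with probability at least $1-\varepsilon$ all these vectors have norm at most $2\sqrt n$ and all these averages are within $\gamma$ of their means. In that event,
$$\big|\langle Ww_i/\sqrt n,x_u\rangle-\langle w_i,u\rangle/2\big|\le5\gamma/2\quad\text{for all }i.$$
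Consequently, for each $u\in S_{9\gamma}(f)$, with probability at least $1-\varepsilon$,
$$x_u\in S_\gamma(f_W)\quad\text{and}\quad f_W(x_u)=f(u).\tag{4}$$

Choose a unit vector $\xi_W$ that represents $f_W$, as in Definition 1, on the net points in $S_\gamma(f_W)$. Only finitely many labelled subsets of the net occur, so we may take $\xi_W$ to be measurable and finitely valued. Put
$$H(u)=\mathbb E\langle\xi_W,\Phi(x_u)\rangle .$$
By (4), $f^\pm(u)H(u)\ge-\varepsilon$ on $S_{9\gamma}(f)$. If the feature margin is at least $\rho$, then also $|H(0)|\ge\rho-2\varepsilon$.

If instead the dimension is $M\le1/\rho$, we first modify $\Phi$ and $\xi_W$. For each net point $x$ take a positive number of copies of $\Phi(x)$, at least $M$ in total. Choose their proportions to be within total variation distance $\varepsilon$ of the law of $x_0$. Perturb the copies into general position, preserving the finitely many strict inequalities required of the vectors $\xi_W$. Apply Theorem 8. Replace $\xi_W$ by the unit vector in the direction $A^{-\mathsf T}\xi_W$, and replace $\Phi(x)$ by the average of its transformed copies. All required signs are preserved.

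When (4) holds at $u=0$, the number $f^\pm(0)\langle\xi_W,\Phi(x_0)\rangle$ is now the average of $|\langle\xi_W,y'\rangle|$ over the copies $y'$ belonging to $x_0$. This is at least the average of $\langle\xi_W,y'\rangle^2$. Since $x_0$ is independent of $W$, the latter average has expectation at least $1/M-\varepsilon$. Allowing for the failure of (4) gives $|H(0)|\ge1/M-3\varepsilon$.

In either case, expand $\Psi(y)=\Phi(\pi(y/(2\sqrt n)))$ into its Hermite components $\Psi_j$ of degree $j$. Then $H=\sum_jH_j$, where $H_j(u)=\mathbb E\langle\xi_W,\Psi_j(X_u)\rangle$. By (2), for $u\neq 0$,
$$H_j(u)=\|u\|^j\,\mathbb E\big\langle\xi_W,\Psi_j(Wu/\|u\|)\big\rangle .$$
The monomials of $\Psi_j$ have degrees $j,j-2,\dots$, so $H_j$ is a homogeneous polynomial of degree $j$. As $Wu/\|u\|$ is standard Gaussian, Parseval's identity gives $|H_j(u)|\le\|u\|^j$. ■

### 6.2 The Main Theorem

**Theorem 10** *For each $\delta\in(0,1/2)$ there is a constant $C$ such that the following holds for all sufficiently small $\gamma$, and all $a\ge1$, $k\ge\gamma^{-C}$ and $n\ge\gamma^{-4}$. Every feature map that linearizes $L(n,k,a)$ at margin $\gamma$ has dimension at least $2^{\gamma^\delta\Delta}$ and feature margin at most $2^{-\gamma^\delta\Delta}$, where $\Delta=\min\{a/\sqrt\gamma,1/\gamma^2\}$.*

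With $a$ blocks, the argument of Section 5 gives only $a$ steps of growth. We therefore interleave several lists, each with an extra coordinate that can switch it off. After growing along one list we switch it off and begin the next. By (1), switching off loses a factor of only $e^{O(d\sqrt\gamma)}$ at degree $d$.

**Proof:** *Parameters.* Take $b$ from Theorem 3, applied with $\delta/2$, and put
$$B=\lceil\log_2(64b)\rceil,\quad\tau=2^{-2B},\quad\beta=\frac{108\sqrt{b+1}}{\tau}\,\gamma,\quad d=\lceil\gamma^\delta\Delta\rceil,\quad D=2Bd.$$
Let $a'=\min\{a,d\}$ and $K=\lfloor D/a'\rfloor$. As $\gamma\to0$, we have $D\to\infty$ uniformly in $a$, so Theorem 3 provides $\varphi$ and $N$. Moreover $d\le2\gamma^{\delta-1/2}a$ and $N=O(\gamma^{-2+\delta^2/2})$. Hence, for small $\gamma$,
$$\beta\le1/4,\qquad N\beta^2\le1,\qquad9D\sqrt\beta\le a',\qquad D/2+2\le a'K\le D.\tag{5}$$

*The list.* Index $a'K$ of the coordinates of $\varphi$ by pairs $(i,h)$, where $1\le i\le K$ and $1\le h\le a'$. For $x\in\mathbb R^N$ and $v\in\mathbb R^K$, let
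$$u(x,v)=\frac\tau3(\beta x,v).$$
Then $\|u(x,v)\|\le\tau$ whenever $x\in[0,1]^N$, $v\ge0$ and $\sum_iv_i\le2$.

For each conjunction of $\varphi_{i,h}$, with variable set $T$, introduce the test
$$\sum_{j\in T}x_j-v_i/\beta\ \ge\ |T|-\tfrac12,$$
regarded as a linear test of $u$, with label $h\bmod2$. Order the tests by decreasing $h$. The resulting list $f$ has at most $a'$ blocks and at most $D(N+1)^b\le\gamma^{-C}$ terms, where $C=2b+2$. By passing to a subclass we may assume that $k=\lceil\gamma^{-C}\rceil$.

Consider a point $u(\alpha x,v)$, where
$$x\in\{0,1\}^N,\qquad1-\tfrac1{4b}\le\alpha\le1,\qquad v_i\in\{0\}\cup[\beta,1],\qquad\textstyle\sum_iv_i\le1.\tag{6}$$
A test passes exactly when its conjunction is true at $x$ and $v_i=0$. Its two sides differ by at least $1/4$, and its weight vector in the variable $u$ has norm at most $3\sqrt{b+1}/(\tau\beta)$. So all these points, including the origin, lie in $S_{9\gamma}(f)$.

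*The polynomial.* Suppose the theorem fails. Apply Lemma 9 with $\rho=2^{-d}$. Since $D=O(\gamma^{\delta-2})$ and $n\gamma^2\ge\gamma^{-2}$, we have $\varepsilon\le2^{-D}$ for small $\gamma$. Put
$$p(x,v)=\frac12\sum_{j\le d}H_j(u(x,v)).$$
Where $\|u\|\le\tau$, we have $|p|\le1$, and the omitted terms of $H$ sum in absolute value to at most $\tau^d=2^{-D}$. Therefore
$$f^\pm(u(\alpha x,v))\,p(\alpha x,v)\ge-2^{-D}\quad\text{under (6)}.\tag{7}$$
Also $|p(0,0)|\ge2^{-d-2}$.

The polynomial $\alpha\mapsto\int p(\alpha x,0)\,d\mu_0(x)$ has absolute value at least $2^{-d-3}$ at zero. Apply (1) on the interval $[1-1/(4b),1]$, for which the factor is at most $(16b)^d$. This gives an $\alpha$ in that interval with
$$\int|p(\alpha x,0)|\,d\mu_0\ge2^{-3}(32b)^{-d}\ge2^{-D/2}.$$
Fix this $\alpha$.

*The phases.* We maintain a vector $z$, a measure $\mu$ on $\varphi^{-1}(z)$ and a vector $v$, starting from $z=0$, $\mu=\mu_0$ and $v=0$. Define
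$$V(\mu,v)=\prod_{i=1}^K(1-v_i)^D\int|p(\alpha x,v)|\,d\mu(x).$$
We show that the following conditions can be maintained at the start of each phase $i=1,\dots,K$, and after the last phase with $i=K+1$:

- $\mu\in\mathcal M_{(i-1)a'}(z)$, and $z_{j,h}=0$ for all $j\ge i$;
- $v_j\in[\beta,1]$ for $j<i$, $v_j=0$ for $j\ge i$, and $\sum_jv_j\le1$;
- $V(\mu,v)\ge2^{(i-1)a'-D/2}$.

They hold for $i=1$.

Phase $i$ begins with $a'$ applications of Theorem 3. Before each one, the bits $z_{i,1},\dots,z_{i,a'}$ consist of $h<a'$ ones followed by zeros. Let $z'$ have an additional one at $(i,h+1)$. Tests with first index below $i$ are switched off by $v$, and those with first index above $i$ have false conjunctions. Thus $f(u(\alpha x,v))$ equals $h\bmod2$ on $\varphi^{-1}(z)$, and has the opposite value on $\varphi^{-1}(z')$. The current integral is at least $V\ge2^{-D/2}$. By (7), property 2 applies to one of $\pm p(\alpha\,\cdot\,,v)$. Replace $\mu$ by $\mu'$, and replace $z$ by $z'$ if $\mu'$ is supported on $\varphi^{-1}(z')$. These steps multiply $V$ by at least $4^{a'}$.

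Next, let $e_i$ be the $i$th unit vector, and consider
$$q(y)=(1-y)^D\int\operatorname{sgn}\big(p(\alpha x,v)\big)\,p(\alpha x,v+ye_i)\,d\mu(x).$$
This polynomial has degree at most $2D$, and $q(0)=\int|p(\alpha x,v)|\,d\mu$. For $\beta\le1/4$, the ratio in (1) is at most $e^{3\sqrt\beta}$. By (1) and (5), some $y\in[\beta,1]$ satisfies
$$|q(y)|\ge e^{-6D\sqrt\beta}q(0)\ge2^{-a'}q(0).$$
Set $v_i=y$. The whole phase has then multiplied $V$ by at least $2^{a'}$.

It remains to check the bound on $v$. At this point $\sum_jv_j\le2$, so $|p|\le1$ and the integral in $V$ is at most $2$. Since $V\ge2^{-D/2}$, we obtain $\prod_j(1-v_j)\ge1/2$. Hence $\sum_jv_j\le\ln2<1$, and the conditions are restored.

After $K$ phases, (5) gives $V\ge2^{a'K-D/2}\ge4$. But $V\le2$, a contradiction. ■

### 6.3 Comparison with Related Results

Suppose that $n$ and $k$ are fixed, sufficiently large powers of $1/\gamma$. Theorems 2 and 10 place the logarithms of the optimal dimension and the optimal inverse feature margin between $\gamma^\delta\Delta$ and $O(\Delta\log^2(1/\gamma))$. Up to the factor $\gamma^\delta$, each block adds $\gamma^{-1/2}$ to the exponent, until the exponent saturates at $\gamma^{-2}$.

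The earlier lower bounds known to us reach only $1/\gamma$ in the exponent. For example, parities of $N$ variables are computed by lists of parallel hyperplanes with margin of order $1/N$, and they require dimension $2^{\Omega(N)}$ (Forster, 2002). The lists of Bun and Thaler (2018), scaled into the ball, give exponent $\gamma^{-1+\delta}$ for the feature margin.

The lists in Theorem 10 have polynomially many terms, so the bounds of Anthony (2004) show that polynomially many examples suffice to learn them. Nevertheless, their cost of linearization essentially equals the upper bound that holds for arbitrary Boolean functions of the same number of tests. In particular, the exponent $2$ is also the correct one for perceptron decision trees of polynomial size.

## 7. Conclusions and Further Work

We have determined, for every number of blocks, the exponent in the cost of replacing a large-margin threshold decision list by one linear classifier. Polynomial features are optimal up to an arbitrarily small power of $\gamma$ in that exponent. The same construction shows that Boolean decision lists of constant width have nearly the smallest possible margin and discrepancy.

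Three questions remain. First, our lower bounds concern a feature map that is fixed before the distribution is known. They do not exclude other learning algorithms, as Rivest's algorithm illustrates in the Boolean case. We do not know whether threshold decision lists of polynomial length can be learned in time $\exp(\gamma^{-2+c})$ for some fixed $c>0$.

Secondly, the width in Theorem 7 is $(1/\delta)^{O(1/\delta)}$, and the lists in Theorem 10 are correspondingly long. The best exponents for a given width or length are open.

Finally, it would be interesting to know whether the factor $\gamma^\delta$ can be replaced by a negative power of $\log(1/\gamma)$.
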